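# Independent Representations of Two Gaussian Modalities: Linear Optimality, NP-Hardness and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multimodal method DeepSuM encodes each modality separately, asks the representations to be independent, and maximizes the sum of their marginal utilities. We study this program for two Gaussian modalities and a Gaussian vector response with known joint covariance. If the smallest canonical correlation between the modalities is positive and at least the square of the largest, then linear encoders maximize the explained variance among all independent encoders, including nonlinear and randomized ones. The maximum is nevertheless NP-hard to approximate within a fixed constant. If the encoders may process arbitrarily many independent repeats of their modalities, no algorithm at all can approximate the best normalized value within a fixed constant. Both hardness statements hold arbitrarily close to the basic shared-factor model, and they tolerate a mutual information equal to a small constant times the dimension. They also hold for the DeepSuM distance covariance objective, with normal representations of half the input dimension and a large enough independence penalty.

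## 1 Introduction

Multimodal systems often give each modality its own encoder and combine the outputs afterwards. Since modalities overlap, many methods try to remove redundancy between the learned representations; see Rizou et al. (2026) for a recent example.

Gao et al. (2025) make this aim precise in DeepSuM, which builds on the deep dimension reduction method of Huang et al. (2024). The representations must be normal and mutually independent, and the sum of their dependences on the response is maximized. Modalities are then ranked one at a time. Gao et al. argue that independence thereby avoids an NP-hard subset search.

This leaves two questions: what do the best independent representations look like, and can they be found? The natural test case has two Gaussian modalities with known covariance. For Gaussian data, canonical correlation analysis and the information bottleneck (Chechik et al., 2005) have linear solutions given by eigenvectors.

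The literature on independence between encoders is small. He et al. (2021) study how informative independent signals can be, without requiring each signal to be computed from a prescribed modality. Chen and Berger (2008) study coding rates for separate encoders whose outputs must be useful both alone and together.

Algorithmic impossibility is known for other problems about information. Li (2022) proved that network coding and conditional independence implication are undecidable. Capacities of classical memoryless networks have since been shown to be noncomputable; see arXiv:2612.51166 and the results of Peng reviewed there. Those results concern exact feasibility or communication rates, and we do not use them. To our knowledge, neither question above has been settled before.

The contributions are threefold.

1. **Form of the optimum.** Under a condition on the canonical correlations, linear encoders are exactly optimal for explained variance (Theorem 1). Requiring joint sufficiency in a per-dimension asymptotic sense does not change the limiting value (Theorem 2).
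2. **Complexity of the optimum.** With two modalities and a vector response, the optimum is NP-hard to approximate within a constant. Its limit over independent repeats cannot be approximated within a constant by any algorithm (Theorem 3). The constant does not shrink with the dimension, and the covariance matrices are uniformly well conditioned.
3. **Consequences for DeepSuM.** The same hardness holds for its distance covariance objective, with latent dimension half the input dimension and a large penalty (Theorem 4). With many modalities and a scalar response, keeping only the best modality gives nearly the best possible polynomial-time guarantee unless P = NP (Proposition 1).

The hardness proofs start from the PCP theorem and from MIP\*=RE (Ji et al., 2020). Expressing a game by orthogonality relations follows work on independent set games; see Mančinska et al. (2025) and the references there. Using property (T) to obtain uniform expansion goes back to Margulis (1973), and using it to separate inequivalent representations goes back to Wassermann (1991). The new steps are the exact reduction to linear encoders and the encoding of a whole game in two modalities with only a constant loss.

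Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms. For a square matrix, $\tau(A)$ is the trace divided by the size, and $\|A\|_2^2=\tau(A^\top A)$. A *positive contraction* is a symmetric matrix with $0\preceq A\preceq I$. The orthogonal projection onto a subspace $U$ is $P_U$, and $P^\perp=I-P$. Information is measured in nats.

A *model* is a centered nondegenerate Gaussian law of $(X^{(1)},X^{(2)},Y)$ in which each of the three vectors has law $N(0,I_m)$. It is specified by
$$\Sigma=\mathbb E[X^{(1)}X^{(2)\top}],\qquad L_k=\mathbb E[YX^{(k)\top}],\quad k=1,2 .$$
Put $W_k=L_k^\top L_k\preceq I$. The singular values of $\Sigma$ are the canonical correlations. Let $\theta$ be the smallest and $\sigma$ the largest.

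At *multiplicity* $n$, one observation consists of $n$ independent repeats of the model, such as $n$ patches or time points. Each of the three vectors then has dimension $N=mn$. We keep the same symbols, and a matrix $A$ acts as $A\otimes I_n$. The distribution is known throughout, so $n$ is not a sample size.

### 2.2 The independent representation problem

A *pair of encoders* is $Z_k=g_k(X^{(k)},\omega_k)$, $k=1,2$. The maps $g_k$ are arbitrary measurable maps. The seeds $\omega_1,\omega_2$ are independent of each other and of the data. The utility of the pair is
$$\mathcal U(Z_1,Z_2)=\frac1N\sum_{k=1}^2\mathbb E\big\|\mathbb E[Y\mid Z_k]\big\|^2 .$$
When $Z_1\perp Z_2$, this is the fraction of the variance of $Y$ explained by the best additive predictor $h_1(Z_1)+h_2(Z_2)$.

DeepSuM measures dependence by the squared distance covariance $\mathcal V$ of Székely et al. (2007). For even $m$ and a penalty $\xi$, define
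$$\mathcal D_n(\xi)=\sup\Big\{\mathcal V[Z_1,Y]+\mathcal V[Z_2,Y]-\xi\,\mathcal V[Z_1,Z_2]\ :\ Z_k\sim N(0,I_{N/2}),\ k=1,2\Big\}.$$
The value $\xi=\infty$ means that $Z_1\perp Z_2$ is imposed. This is the constrained population program of Gao et al. (2025), with latent dimensions $N/2$.

### 2.3 Linear encoders

Call subspaces $U_1,U_2$ *feasible* if $U_2\perp\Sigma^\top U_1$. Let $Z_k$ list the coordinates of $X^{(k)}$ along an orthonormal basis of $U_k$. For a feasible pair, $(Z_1,Z_2)$ is standard normal and $N\mathcal U=\sum_k\operatorname{tr}(W_kP_{U_k})$. Define
$$\Lambda(\Sigma,W_1,W_2)=\max_{U_1,U_2\text{ feasible}}\ \sum_{k=1}^2\operatorname{tr}(W_kP_{U_k}).$$
Since $W_2\succeq0$, we may always take $U_2=(\Sigma^\top U_1)^\perp$.

Let $\lambda_n=\Lambda/N$ at multiplicity $n$. Direct sums show that $n\lambda_n$ is superadditive, so $\lambda_n$ converges to $\lambda_\infty=\sup_n\lambda_n$.

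## 3 Theoretical Properties

### 3.1 Optimality of linear encoders

**Assumption 1.** The canonical correlations satisfy $0<\sigma^2\le\theta$.

In the Hermite expansion of a Gaussian pair (Lancaster, 1957), this says that no nonlinear canonical correlation exceeds a linear one. It holds, for example, when all canonical correlations lie in $[0.5,0.7]$.

**Theorem 1.** *Under Assumption 1, at every multiplicity, every pair of encoders satisfies*
$$\mathcal U(Z_1,Z_2)\le\lambda_n+\frac4\theta\sqrt{\frac{I(Z_1;Z_2)}N}.$$
*In particular, the maximum utility of independent encoders is $\lambda_n$. It is attained by linear encoders with standard normal outputs.*

Normality therefore costs nothing in this setting. Some restriction on the spectrum is needed, as the example in Appendix A shows.

DeepSuM also asks for joint sufficiency. Write $X=(X^{(1)},X^{(2)})$. Call a sequence of pairs of encoders, at arbitrary multiplicities, *asymptotically sufficient and independent* if
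$$\frac{I(X;Y\mid Z_1,Z_2)}N\to0\qquad\text{and}\qquad\frac{I(Z_1;Z_2)}N\to0 .$$

**Theorem 2.** *Under Assumption 1, asymptotically sufficient and independent sequences exist. The largest limiting utility of such a sequence is $\lambda_\infty$.*

### 3.2 Complexity with two modalities

Fix rational numbers $0<\rho<1$ and $0<\epsilon\le\rho(1-\rho)/4$. In the *shared-factor model*, each of $X^{(1)},X^{(2)},Y$ is a common Gaussian factor plus independent noise, and $\Sigma=L_1=L_2=\rho I$. There $\lambda_n=\rho^2$ for all $n$.

Let $\mathcal M(\rho,\epsilon)$ be the set of models of even dimension whose covariance matrix is rational and within $\epsilon$, in operator norm, of that of the shared-factor model. These models satisfy $\theta\ge\rho/2$. They also satisfy Assumption 1, because $(\rho+\epsilon)^2\le\rho^2+3\epsilon\le\rho-\epsilon$.

Given a model, a rational threshold $u$ and a constant $c>0$, consider two properties at multiplicity $n$.

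- **Yes$(n)$:** some feasible pair of subspaces, each of dimension $N/2$, has $\mathcal U\ge u+c$.
- **No$(n)$:** every pair of encoders with $I(Z_1;Z_2)\le cN$ has $\mathcal U\le u$.

**Theorem 3.** *There is $c=c(\rho,\epsilon)>0$ such that, for inputs consisting of a model in $\mathcal M(\rho,\epsilon)$ and a threshold $u$:*

*(a) it is NP-hard to distinguish* Yes$(1)$ *from* No$(1)$;

*(b) no algorithm distinguishes "*Yes$(n)$ *for some $n$" from "*No$(n)$ *for all $n$".*

*For any fixed $m_0$, both statements hold with the same $c$ for inputs with $m\ge m_0$.*

The good encoders in the Yes case are linear, normal and exactly independent. The No case excludes all encoders, even those that share a small constant amount of information per coordinate. Keeping the better modality and discarding the other always gives half of the optimum, so a constant-factor gap is the strongest kind of hardness possible for two modalities.

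**Corollary 1.** *On $\mathcal M(\rho,\epsilon)$, approximating $\lambda_1$ within $c/3$ is NP-hard, and no algorithm approximates $\lambda_\infty$ within $c/3$. For every computable $f:\mathbb N\to\mathbb N$, some model in this class has $\lambda_n\le\lambda_\infty-c/2$ for all $n\le f(m)$.*

Thus mixing independent repeats inside an encoder can gain a fixed fraction of the response variance. The number of repeats needed for this gain has no computable bound.

### 3.3 The DeepSuM objective and modality selection

**Theorem 4.** *There are $c'>0$ and $\xi_0<\infty$, depending only on $\rho$ and $\epsilon$, such that the following holds on $\mathcal M(\rho,\epsilon)$ for every fixed $\xi\in[\xi_0,\infty]$. Approximating $\mathcal D_1(\xi)$ within $c'$ is NP-hard, and no algorithm approximates $\sup_n\mathcal D_n(\xi)$ within $c'$. The same is true if the encoders are restricted to any class containing the linear maps.*

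The response in these theorems has the same dimension as the modalities. With many modalities, a simpler argument gives hardness for a scalar response.

**Proposition 1.** *Consider $K$ scalar modalities and a scalar response that are jointly Gaussian with rational covariance. For every $\delta>0$, it is NP-hard to approximate within a factor $K^{1-\delta}$ the supremum of $\sum_k\operatorname{Var}\mathbb E[Y\mid Z_k]$ over mutually independent encoders.*

Keeping only the best modality achieves the factor $K$.

## 4 Conclusion and Discussion

Independent representations make modalities easy to compare, but finding the best such representations is hard. Under Assumption 1 the optimum is linear. Even so, its value is NP-hard to approximate, and its limit over repeats is uncomputable. The obstacle is present with a known distribution, so more data cannot remove it.

These are worst-case results, and the constant $c$ is small. They concern the optimization program, and do not assume that an exactly sufficient and exactly independent representation exists. Theorem 2 supplies such representations only in a per-dimension asymptotic sense.

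Two questions remain open. One is the best approximation ratio for two modalities, which lies between some constant above $1$ and $2$. The other is the form of the optimal encoders when Assumption 1 fails.

## Appendix A. Proofs of Theorems 1 and 2

The idea is to treat the nonlinear part of an encoder as a set of extra coordinates. These coordinates are uncorrelated with the response and only weakly correlated across modalities. The first lemma shows that such coordinates are useless.

**Lemma 1.** *Let $\Sigma$ be an $N\times N$ matrix with smallest singular value at least $\theta>0$, and let $W_1,W_2\succeq0$. For every $j$,*
$$\Lambda(\Sigma\oplus\theta I_j,\ W_1\oplus0,\ W_2\oplus0)\le\Lambda(\Sigma,W_1,W_2).$$

*Proof.* By induction it suffices to treat $j=1$. Let $e$ be the new unit coordinate vector. Take $U\subset\mathbb R^N\oplus\mathbb Re$ and its largest feasible partner $V=((\Sigma\oplus\theta)^\top U)^\perp$. Put $U^0=U\cap\mathbb R^N$ and $V^0=(\Sigma^\top U^0)^\perp\subset\mathbb R^N$.

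If $U=U^0$ or $U=U^0\oplus\mathbb Re$, then $(U,V)$ has the same value as $(U^0,V^0)$. Otherwise $U=U^0\oplus\mathbb R(v+te)$, where $t\ne0$ and $v\in\mathbb R^N$ is a unit vector orthogonal to $U^0$.

Put $U^1=U^0\oplus\mathbb Rv$ and $V^1=(\Sigma^\top U^1)^\perp\subset\mathbb R^N$. Let $w$ be a unit vector in $\Sigma^\top U^1$ orthogonal to $\Sigma^\top U^0$, so that $V^0=V^1\oplus\mathbb Rw$. The number $b=\langle w,\Sigma^\top v\rangle$ satisfies
$$|b|=\operatorname{dist}(\Sigma^\top v,\Sigma^\top U^0)\ge\theta\operatorname{dist}(v,U^0)=\theta .$$
Checking orthogonality and dimensions gives $V=V^1\oplus\mathbb R\big(w-\frac b{\theta t}e\big)$. Hence the value of $(U,V)$ is
$$\operatorname{tr}(W_1P_{U^0})+\operatorname{tr}(W_2P_{V^1})+\frac{v^\top W_1v}{1+t^2}+\frac{w^\top W_2w}{1+b^2/(\theta t)^2}.$$
With $p=1/(1+t^2)$, the weight of the last term is at most $1-p$. The value is therefore at most $p$ times that of $(U^1,V^1)$ plus $1-p$ times that of $(U^0,V^0)$. Both pairs are feasible for $\Sigma$. ∎

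**Lemma 2.** *Let Assumption 1 hold. Let $f_k\in\mathbb R^N$ be centered square-integrable functions of $(X^{(k)},\omega_k)$, and put $\Gamma=\mathbb E[f_1f_2^\top]$. Then*
$$\sum_{k=1}^2\Big\{\operatorname{tr}W_k-\mathbb E\|L_k(X^{(k)}-f_k)\|^2\Big\}\le N\lambda_n+\frac2\theta\|\Gamma\|_* .$$

*Proof.* Subtract from $f_k$ its linear regression on $X^{(k)}$. Let $\mathcal R_k\subset L^2$ be the span of the coordinates of the residual. Elements of $\mathcal R_1$ are uncorrelated with $X^{(1)}$. They are also uncorrelated with $X^{(2)}$, since $\mathbb E[X^{(2)}\mid X^{(1)},\omega_1]=\Sigma^\top X^{(1)}$. The same holds for $\mathcal R_2$.

In canonical coordinates, Mehler's formula says that the orthonormal Hermite polynomials satisfy
$$\mathbb E[H_\alpha(X^{(1)})H_{\alpha'}(X^{(2)})]=\mathbf 1_{\alpha=\alpha'}\prod_i\sigma_i^{\alpha_i},$$
where the $\sigma_i$ are the canonical correlations. For $\phi_k\in\mathcal R_k$, the function $\mathbb E[\phi_k\mid X^{(k)}]$ has no terms of degree zero or one. Since the seeds are independent,
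$$|\mathbb E\phi_1\phi_2|\le\sigma^2\|\phi_1\|_{L^2}\|\phi_2\|_{L^2}.\tag{1}$$

We next cancel $\Gamma$ with auxiliary noise. Let $\Gamma=\sum_is_iu_iv_i^\top$ be a singular value decomposition. Take independent pairs $(\varepsilon_{1i},\varepsilon_{2i})$ of standard normal variables with correlation $-\theta$, independent of everything else. Put
$$f_1'=f_1+\sum_i\sqrt{s_i/\theta}\,\varepsilon_{1i}u_i,\qquad f_2'=f_2+\sum_i\sqrt{s_i/\theta}\,\varepsilon_{2i}v_i .$$
Then $\mathbb E[f_1'f_2'^\top]=0$. Since $\|L_k\|\le1$, replacing $f_k$ by $f_k'$ lowers the left side of the lemma by at most $2\|\Gamma\|_*/\theta$.

Let $\mathcal H_k$ be the orthogonal sum of the span of the coordinates of $X^{(k)}$, the space $\mathcal R_k$, and the span of the $\varepsilon_{ki}$. By (1) and Assumption 1, the covariance between $\mathcal H_1$ and $\mathcal H_2$ has matrix $\Sigma\oplus\theta\Theta$ in orthonormal bases, with $\|\Theta\|\le1$. The matrix $\Theta$ is a corner of the orthogonal matrix
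$$\begin{pmatrix}\Theta&(I-\Theta\Theta^\top)^{1/2}\\(I-\Theta^\top\Theta)^{1/2}&-\Theta^\top\end{pmatrix}.$$
After enlarging both spaces and rotating the extra coordinates of the second, the covariance form is therefore $\Sigma\oplus\theta I_j$.

The spans $U_k$ of the coordinates of $f_k'$ are feasible for this form. Orthogonal projection minimizes squared error, so
$$\operatorname{tr}W_k-\mathbb E\|L_k(X^{(k)}-f_k')\|^2\le\operatorname{tr}\big((W_k\oplus0)P_{U_k}\big).$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 1.** Take $f_k=\mathbb E[X^{(k)}\mid Z_k]$. Then $\mathbb E[Y\mid Z_k]=L_kf_k$, and the left side in Lemma 2 equals $N\mathcal U$. With $\iota=I(Z_1;Z_2)$, it remains to prove $\|\Gamma\|_*\le2\sqrt{N\iota}$.

Choose an orthogonal matrix $O$ with $\|\Gamma\|_*=\mathbb E[f_1^\top Of_2]$. Under the product of the laws of $Z_1$ and $Z_2$, the variable $f_1^\top Of_2$ is a conditional expectation of $G^\top OG'$, where $G,G'$ are independent standard normal vectors. The variational formula for relative entropy and Jensen's inequality give, for $0<t\le2^{-1/2}$,
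$$t\|\Gamma\|_*\le\iota+\log\mathbb Ee^{tG^\top OG'}=\iota-\tfrac N2\log(1-t^2)\le\iota+Nt^2 .$$
If $0<\iota\le N/2$, take $t=\sqrt{\iota/N}$. If $\iota=0$, then $\Gamma=0$. If $\iota>N/2$, use $\|\Gamma\|_*\le N$. Attainment follows from Section 2.3. ∎

**Example (a spectral restriction is needed).** Let $m=3$, $n=1$, $\Sigma=\operatorname{diag}(\theta,\theta,\frac12)$ and $L_1=L_2=\frac14\operatorname{diag}(1,1,0)$, with $\theta>0$ small. The dimensions of feasible subspaces sum to at most $3$, so $N\lambda_1\le3/16$.

Partition $\mathbb R^2$ into $d$ cells. Let $\chi_k\in\mathbb R^d$ indicate the cell containing the first two coordinates of $X^{(k)}$. The matrix $C=\operatorname{Cov}(\chi_1,\chi_2)$ has zero row and column sums, and tends to $0$ with $\theta$.

Let $\phi:\mathbb R\to\mathbb R^d$ have bounded coordinates that are centered and linearly independent under $N(0,1)$, and put $\phi_k=\phi(X_3^{(k)})$. By Mehler's formula, $H=\mathbb E[\phi_1\phi_2^\top]$ is positive definite. Draw $Z_1$ and $Z_2$ from
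$$p_1=(1-\delta)\chi_1+\tfrac\delta d\mathbf 1+t\big(I-\tfrac1d\mathbf 1\mathbf 1^\top\big)\phi_1,\qquad p_2=(1-\delta)\chi_2+\tfrac\delta d\mathbf 1-\tfrac{(1-\delta)^2}tC^\top H^{-1}\phi_2 .$$
These are probability vectors if first $t>0$ and then $\theta$ are small enough. They satisfy $\operatorname{Cov}(p_1,p_2)=0$, so $Z_1\perp Z_2$. For a fine partition and small $\delta>0$, $N\mathcal U$ is close to $4/16$.

**Proof of Theorem 2.** The upper bound follows from Theorem 1.

For the lower bound, fix $n$ and an optimal feasible pair $U_1,U_2$. Extend an orthonormal basis of $U_k$ to one of $\mathbb R^N$. Let $\hat X_k$ be a finite coordinatewise quantization of $X^{(k)}$ in this basis, and let $S_k$ be its part along $U_k$. Then $S_1\perp S_2$. Write $\hat X=(\hat X_1,\hat X_2)$ and $S=(S_1,S_2)$.

Along nested quantizers that generate the Borel sets, martingale convergence gives $\mathcal U(S_1,S_2)\to\lambda_n$. Also $I(X;Y\mid\hat X)=I(X;Y)-I(\hat X;Y)\to0$, since $I(X;Y)$ is finite.

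Fix a quantizer and $\delta>0$, and take $t$ independent copies. By the theorem of Slepian and Wolf (1973), there are functions $B_k$ of $\hat X_k^t$ with
$$H(B_1)+H(B_2)\le tH(\hat X\mid S)+t\delta$$
such that $(S^t,B_1,B_2)$ determines $\hat X^t$ with error probability tending to $0$ as $t\to\infty$.

Put $Z_k=(S_k^t,B_k)$. Its utility is at least that of $(S_1,S_2)$. Fano's inequality gives $H(\hat X^t\mid Z_1,Z_2)=o(t)$. Since $H(S_1)+H(S_2)=H(S)$,
$$I(Z_1;Z_2)\le tH(S)+tH(\hat X\mid S)+t\delta-tH(\hat X)+o(t)=t\delta+o(t),$$
$$I(X^t;Y^t\mid Z_1,Z_2)\le tI(X;Y\mid\hat X)+o(t).$$
A diagonal choice of $n$, the quantizer, $\delta$ and $t$ gives the required sequence. ∎

## Appendix B. Proof of Theorem 3

We first turn a game into a matrix problem with a bounded number of blocks. We then realize that problem with two modalities.

### B.1 Cited results

A *game* has questions $x\in\{1,\dots,q\}$, answers $a\in\{1,\dots,r\}$, and a list of $M$ tests. Test $j$ consists of two questions $x_j,y_j$ and a set $\mathcal F_j$ of forbidden answer pairs.

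A *strategy of dimension $n$* is a family of real positive semidefinite $n\times n$ matrices $G_a^x$ with $\sum_aG_a^x=I$ for each $x$. It is *projective* if all the matrices are projections. Its *loss* is
$$\ell=\frac1M\sum_{j=1}^M\ \sum_{(a,b)\in\mathcal F_j}\tau\big(G_a^{x_j}G_b^{y_j}\big).$$

**Fact 1 (PCP theorem; Arora et al., 1998).** There are constants $r\ge2$ and $\ell_0>0$ with the following property. For games with $r$ answers and $x_j\ne y_j$, it is NP-hard to distinguish whether some assignment of answers passes all tests, or every assignment fails at least a fraction $\ell_0$ of them.

An assignment is a projective strategy of dimension $1$. A general strategy of dimension $1$ is a random assignment with independent entries, so in the second case it has loss at least $\ell_0$.

**Fact 2 (MIP\*=RE with bounded answers; Ji et al., 2020; Dong et al., 2024).** There are constants $r\ge2$ and $\ell_0>0$, and an algorithm that turns a Turing machine into a game with $r$ answers. If the machine halts, there are projective strategies of arbitrarily small loss. If it does not halt, every strategy of every dimension has loss at least $\ell_0$.

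For this synchronous form, see also Culf and Mastel (2024) and Mančinska et al. (2025). The sources use complex matrices. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves projections and the loss. Conversely, each strategy above is a quantum strategy on a maximally entangled state, so the soundness bound applies to it.

**Fact 3 (property (T); Kazhdan, 1967; Bekka et al., 2008).** Let $\gamma_1,\dots,\gamma_6$ be the elementary generators of $SL_3(\mathbb Z)$. There is $\kappa>0$ such that, in every orthogonal representation, each vector $v$ is within $\kappa^{-1}\max_i\|\gamma_iv-v\|$ of its projection onto the invariant vectors.

### B.2 From a game to a bounded number of blocks

**Lemma 3.** *Fix $r\ge2$ and $\ell_0>0$. Put $J=14r-10$ and $\beta=(14r+1)/J$. There is a rational $\gamma=\gamma(r,\ell_0)>0$ with the following property.*

*From a game with $r$ answers one can construct, in polynomial time, an integer $s$ exceeding any prescribed constant and two integer matrices $T,E$ of size $Js$. The matrix $T$ is diagonal with $\|T\|\le8$, and $E$ is symmetric with $\|E\|\le J$. Regard matrices of size $Jsn$ as $J\times J$ block matrices, and put*
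$$\Psi(P)=\tau(TP)-\tau(EPEP).$$
*Then, for every $n$:*

*(i) a projective strategy of dimension $n$ and loss $\ell$ gives a block-diagonal projection $P$ with $\tau(P)=1/2$ and $\Psi(P)\ge\beta-\ell$;*

*(ii) if every strategy of dimension $n$ has loss at least $\ell_0$, then $\Psi(P)\le\beta-\gamma$ for every block-diagonal positive contraction $P$.*

*Proof.* **Step 1: the index set.** Let $d_x$ be the number of occurrences of question $x$ in the tests. Discard unused questions, so that $d_x\ge1$ and $\sum_xd_x=2M$. Let $R=\max(q^2,R_0)$ for a large integer constant $R_0$.

By the prime number theorem, $[t,2t]$ contains at least $q$ primes when $t\ge R$. We can therefore choose distinct primes $p_x\in[R\sqrt{d_x},2R\sqrt{d_x}]$. Let $\Omega_x$ be the projective plane over $\mathbb F_{p_x}$, let $\Omega$ be the disjoint union of these planes, and let $s=|\Omega|$. Then
$$R^2d_x\le|\Omega_x|\le7R^2d_x,\qquad 2MR^2\le s\le14MR^2 .$$
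Let $O_1,\dots,O_6$ be the permutation matrices by which the generators of $SL_3(\mathbb Z)$ act on $\Omega$, and let $O_0=I$. Call a matrix on $\mathbb R^\Omega\otimes\mathbb R^n$ *flat* if it has the form $\bigoplus_xI_{\Omega_x}\otimes G^x$.

We claim that every positive contraction $B$ has a flat positive contraction $\hat B$ with
$$\|B-\hat B\|_2\le\kappa^{-1}\max_i\|O_iBO_i^\top-B\|_2+R^{-1}.\tag{2}$$
Let $\bar B$ be the average of the conjugates of $B$ under the finite group generated by the $O_i$. It is a positive contraction, and Fact 3 bounds $\|B-\bar B\|_2$ by the first term.

The action on each $\Omega_x$ is doubly transitive. For $x\ne y$, the action on $\Omega_x\times\Omega_y$ is transitive, because $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_{p_x})\times SL_3(\mathbb F_{p_y})$. Hence
$$\bar B=\bigoplus_xI_{\Omega_x}\otimes G^x+\sum_{x,y}\mathbf 1_{\Omega_x}\mathbf 1_{\Omega_y}^\top\otimes G^{xy}.$$
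Restricting to vectors of sum zero on $\Omega_x$ shows that each $G^x$ is a positive contraction. Let $\hat B$ be the first summand. Then $\bar B-\hat B$ has operator norm at most $1$ and rank at most $qn$. Thus $\|\bar B-\hat B\|_2^2\le q/s\le R^{-2}$, which proves (2).

**Step 2: the tests.** For each test $j$, choose $R^2$ points of $\Omega_{x_j}$ and $R^2$ points of $\Omega_{y_j}$, with all $2M$ chosen sets disjoint. Match the two sets of test $j$. Let $F^{(j)}$ be the $0$–$1$ matrix of the matching, with rows in $\Omega_{x_j}$ and columns in $\Omega_{y_j}$. Put $F_{ab}=\sum_{j:(a,b)\in\mathcal F_j}F^{(j)}$.

For a strategy of loss $\ell$, the flat matrices $G_a=\bigoplus_xI_{\Omega_x}\otimes G_a^x$ satisfy
$$\sum_{a,b}\tau(G_aF_{ab}G_bF_{ab}^\top)=\frac{MR^2}s\,\ell\in\Big[\frac\ell{14},\frac\ell2\Big].\tag{3}$$

**Step 3: the matrices.** Name the diagonal blocks of $P$ by $A_a$, $B_a$ and $C_{ai}$, for $1\le a\le r$ and $0\le i\le6$. The remaining $5r-10$ blocks are idle. We use the same names for the positions of the blocks.

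Let $T$ equal $8I$, $7I$, $2I$ and $0$ on these four kinds of block. Define
$$E[A_a,C_{ai}]=I,\quad E[C_{ai},B_a]=O_i,\quad E[A_a,A_{a'}]=I\ \ (a\ne a'),\quad E[A_a,B_b]=F_{ab}.$$
Complete $E$ by symmetry and set all other blocks to zero. Its row sums are at most $J$, so $\|E\|\le J$.

For positive contractions $H_1,\dots,H_t$, the inequalities $H_i^2\preceq H_i$ give
$$\Delta(H_1,\dots,H_t):=1-\sum_i\tau(H_i)+\sum_{i\ne i'}\tau(H_iH_{i'})\ \ge\ \Big\|I-\sum_iH_i\Big\|_2^2 .\tag{4}$$
Expanding the traces shows that, for block-diagonal $P$,
$$\begin{aligned}J(\beta-\Psi(P))={}&\sum_{a,i}\big[\Delta(A_a,C_{ai})+\Delta(O_iB_aO_i^\top,C_{ai})\big]\\&+\Delta(A_1,\dots,A_r)+2\sum_{a,b}\tau(A_aF_{ab}B_bF_{ab}^\top).\end{aligned}\tag{5}$$
Every term on the right is nonnegative when $P$ is a positive contraction.

**Step 4: proof of (i).** Take $A_a=B_a=G_a$ and $C_{ai}=I-G_a$, and set the idle blocks to zero. Then $\tau(P)=(2+7(r-1))/J=1/2$. Flat matrices commute with the $O_i$, so every $\Delta$ term in (5) vanishes. By (3), the last term is at most $\ell$.

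**Step 5: proof of (ii).** Let $\delta$ be the value of (5), and suppose $\delta\le1$. By (4), $\|A_a-O_iB_aO_i^\top\|_2\le2\sqrt\delta$ for $0\le i\le6$. Hence
$$\|A_a-B_a\|_2\le2\sqrt\delta,\qquad\|O_iB_aO_i^\top-B_a\|_2\le4\sqrt\delta .$$
By (2), there are flat positive contractions $\hat B_a$ within $\zeta=(2+4/\kappa)\sqrt\delta+1/R$ of both $A_a$ and $B_a$. Their sum $H$ satisfies $\|I-H\|_2\le(r+1)\zeta$, again by (4).

Put $H'=\max(H,I)^{-1/2}$, defined by functional calculus, and
$$G_a=H'\hat B_aH'+\mathbf 1_{a=1}(I-H)_+ .$$
These matrices are flat and positive semidefinite, and they sum to $I$. They therefore define a strategy of dimension $n$.

Both $\|I-H'\|_2$ and $\|(I-H)_+\|_2$ are at most $\|I-H\|_2$. So $G_a$ is within $(3r+4)\zeta$ of both $A_a$ and $B_a$. Since $\|F_{ab}\|\le1$, equations (3) and (5) give
$$\frac{\ell_0}{14}\le\frac\delta2+2r^2(3r+4)\zeta .$$
Choose $R_0$ so that $2r^2(3r+4)/R_0\le\ell_0/28$. The inequality then bounds $\delta$ below by a rational constant $\delta_0\in(0,1]$ depending only on $r$ and $\ell_0$. Take $\gamma=\delta_0/J$. Increasing $R_0$ makes $s$ as large as prescribed and leaves $\gamma$ unchanged. ∎

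### B.3 From blocks to two modalities

**Lemma 4.** *Let $S$ be symmetric with $\|S\|\le1$, and let $0\le\eta\le1/4$. Let $P$ and $Q$ be the projections onto $U$ and $(I+\eta S)U$. Then*
$$\|Q-P\|\le\tfrac43\eta,\qquad\big\|Q-P-\eta(P^\perp SP+PSP^\perp)\big\|\le2\eta^2 .$$

*Proof.* Let $Q_t$ project onto $(I+tS)U$. Put $S_t=S(I+tS)^{-1}$ and $R_t=2Q_t-I$. Differentiating the formula for the projection onto a column space gives
$$Q_t'=Q_t^\perp S_tQ_t+Q_tS_tQ_t^\perp=\tfrac12(S_t-R_tS_tR_t).$$
For $t\le1/4$ we have $\|S_t\|\le4/3$ and $\|S_t-S\|\le4t/3$. Hence $\|Q_t-P\|\le4t/3$, and
$$\|Q_t'-Q_0'\|\le\|S_t-S\|+\|R_t-R_0\|\le4t .$$
Integration over $[0,\eta]$ gives the second bound. ∎

**Proof of Theorem 3.** Take a game from Fact 1 or Fact 2 and apply Lemma 3. Put $m=Js$, which is even. Choose an integer $h\ge1$ with $2J^4/h^2\le\gamma/8$, and let $\mu=(h+1)J$. Let $D$ equal $hjI$ on the $j$-th diagonal block and zero elsewhere. Define
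$$S=\frac{D+E}\mu,\qquad S'=\frac{D-E}\mu,\qquad T'=\frac{2(T-E^2)}{\mu^2}.$$
All three matrices are symmetric and have norm at most $1$.

Choose a rational $\eta\in(0,\epsilon/3]$ with $2\eta\mu^2\le\gamma/8$. Define the model by
$$\Sigma=\rho(I+\eta S),\qquad L_2=\rho(I+\eta S'),\qquad L_1=\rho(I+\eta S'+\eta^2T').$$
Its covariance is within $3\eta$ of that of the shared-factor model, so it lies in $\mathcal M(\rho,\epsilon)$. The numbers $h,\mu,\eta$ do not depend on the game.

**The utility of a subspace.** Fix $n$ and a subspace $U$. Let $P$ and $Q$ project onto $U$ and $\Sigma U$. The feasible pair $(U,(\Sigma U)^\perp)$ has utility
$$\mathcal U=\tau(W_2)+\tau\big((W_1-W_2)P\big)-\tau\big(W_2(Q-P)\big).$$
Expanding $W_k=L_k^2$ gives $\|W_1-W_2-2\rho^2\eta^2T'\|\le\rho^2(2\eta^3+\eta^4)$. Since $\tau(Q)=\tau(P)$, Lemma 4 gives
$$\big|\tau(W_2(Q-P))-4\rho^2\eta^2\,\tau(S'P^\perp SP)\big|\le\rho^2\big(4+\tfrac43\big)\eta^3 .$$
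The two errors sum to at most $8\rho^2\eta^3$.

On symmetric matrices, the bilinear form $(A,B)\mapsto\tau(AP^\perp BP)$ is symmetric. The mixed terms in $D$ and $E$ therefore cancel:
$$\mu^2\tau(S'P^\perp SP)=\tfrac12\|DP-PD\|_2^2-\tau(E^2P)+\tau(EPEP).$$
With $\nu=4\rho^2\eta^2/\mu^2$, we obtain
$$\mathcal U=\tau(W_2)+\nu\Big[\Psi(P)-\tfrac12\|DP-PD\|_2^2+\mathrm{err}\Big],\qquad|\mathrm{err}|\le2\eta\mu^2\le\frac\gamma8 .\tag{6}$$
Put $u=\tau(W_2)+\nu(\beta-\gamma/2)$ and $c_0=\nu\gamma/4$.

**The Yes case.** Suppose that a projective strategy of dimension $n$ has loss at most $\gamma/8$. The projection $P$ of Lemma 3(i) commutes with $D$ and has rank $N/2$. By (6), its utility is at least $u+c_0$.

**The No case.** Suppose that every strategy of dimension $n$ has loss at least $\ell_0$. Let $P$ be any projection. Its block-diagonal part $\bar P$ is a positive contraction. With $t=\|P-\bar P\|_2$,
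$$\|DP-PD\|_2\ge ht,\qquad\Psi(P)\le\Psi(\bar P)+2J^2t .$$
Also $2J^2t-h^2t^2/2\le2J^4/h^2\le\gamma/8$. By Lemma 3(ii), the bracket in (6) is at most $\beta-3\gamma/4$. Hence $\lambda_n\le u-c_0$.

Let $c=\min\{c_0,(c_0\rho/8)^2\}$. Since $\theta\ge\rho/2$, Theorem 1 shows that every pair of encoders with $I(Z_1;Z_2)\le cN$ has $\mathcal U\le u$.

The construction takes polynomial time in the size of the game. Fact 1 with $n=1$ gives (a). Fact 2 and the undecidability of the halting problem give (b). Take the smaller of the two resulting constants $c$. It does not depend on $R_0$, so we may require $m\ge m_0$. ∎

**Proof of Corollary 1.** Yes$(n)$ implies $\lambda_n\ge u+c$, and No$(n)$ implies $\lambda_n\le u$. This proves the first two claims.

Each $\lambda_n$ maximizes a linear function over a compact semialgebraic set of pairs of projections, so it is computable to any accuracy. Suppose the last claim fails for some $f$. Then $\max_{n\le f(m)}\lambda_n$ exceeds $u+c/2$ on Yes inputs and is at most $u$ on No inputs. This contradicts Theorem 3(b). ∎

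## Appendix C. Proofs of Theorem 4 and Proposition 1

In high dimension, distance covariance is dominated by ordinary covariance; see Zhu et al. (2020). We need a version that is uniform over all couplings.

**Lemma 5.** *For any joint law with marginals $Z\sim N(0,I_d)$ and $V\sim N(0,I_{d'})$,*
$$\mathcal V[Z,V]=\frac{\|\mathbb E[ZV^\top]\|_F^2}{2\sqrt{dd'}}+O\big(\min(d,d')^{-1/2}\big),$$
*with an absolute implied constant.*

*Proof.* Let $(Z',V')$ be an independent copy. Then $\mathcal V[Z,V]$ is the expected product of the doubly centered versions of $\|Z-Z'\|$ and $\|V-V'\|$.

With $t=\|Z-Z'\|$ and $t_0=\sqrt{2d}$,
$$t=\frac{t_0^2+t^2-(t-t_0)^2}{2t_0}.$$
Since $|t-t_0|\le|t^2-t_0^2|/t_0$ and $t^2/2\sim\chi_d^2$, the fourth moment of $t-t_0$ is bounded. Double centering is an orthogonal projection in $L^2$, and it sends $t^2$ to $-2Z^\top Z'$.

The centered distance is therefore $-Z^\top Z'/\sqrt{2d}$ plus a remainder of $L^2$ norm $O(d^{-1/2})$. The main term has norm $2^{-1/2}$. The same holds for $V$. Multiply the two expansions and use $\mathbb E[Z^\top Z'\,V^\top V']=\|\mathbb E[ZV^\top]\|_F^2$. ∎

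**Proof of Theorem 4.** Use the inputs of Theorem 3. Under Yes$(n)$, the linear encoders are independent and standard normal. Lemma 5 gives, for every $\xi$,
$$\mathcal D_n(\xi)\ge\frac{u+c}{\sqrt2}-O(N^{-1/2}).$$

Now assume No$(n)$, so that $\lambda_n\le u$. Let $Z_k\sim N(0,I_{N/2})$ be any encoders. Apply Lemma 2 to $f_k=\mathbb E[X^{(k)}Z_k^\top]Z_k$. Its left side is $\sum_k\|\mathbb E[YZ_k^\top]\|_F^2$.

Put $t=\|\mathbb E[Z_1Z_2^\top]\|_F/\sqrt N$. The matrices $\mathbb E[X^{(k)}Z_k^\top]$ have norm at most $1$, so $\|\Gamma\|_*\le Nt/\sqrt2$. By Lemma 5, the objective with penalty $\xi_0$ is at most
$$\frac u{\sqrt2}+\frac t\theta-\xi_0t^2+O\Big(\frac{1+\xi_0}{\sqrt N}\Big)\le\frac u{\sqrt2}+\frac1{\xi_0\rho^2}+O\Big(\frac{1+\xi_0}{\sqrt N}\Big).$$
Since $\mathcal V\ge0$, this bound also holds for all $\xi\ge\xi_0$.

Take $\xi_0=8/(c\rho^2)$. Then take $m_0$ so large that both error terms are at most $c/8$. The two cases are separated by at least $c/\sqrt2-3c/8>c/4$, so $c'=c/8$ works. The lower bound uses only linear encoders, and the upper bound covers all encoders. This gives the last assertion. ∎

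**Proof of Proposition 1.** Take a graph on $K$ vertices with independence number $\alpha$, and put $b=1/(2K)$. Let all variables be standard normal. Let $X^{(k)}$ and $X^{(l)}$ have covariance $b$ on edges and $0$ otherwise, and let $\operatorname{Cov}(Y,X^{(k)})=b$. The covariance matrix is strictly diagonally dominant.

Put $f_k=\mathbb E[X^{(k)}\mid Z_k]$ and $a_k=\mathbb Ef_k^2\le1$. The objective equals $b^2\sum_ka_k$. The linear part of $f_k$ is $a_kX^{(k)}$, and its residual has variance at most $a_k$.

On an edge, independence and (1) give $b\,a_ka_l\le b^2\sqrt{a_ka_l}$, so $a_ka_l\le b^2$. The set $\{k:a_k>b\}$ therefore contains no edge, and $\sum_ka_k\le\alpha+1/2$.

Keeping the modalities of a largest independent set gives $\sum_ka_k=\alpha$. The supremum thus lies in $b^2[\alpha,\alpha+1/2]$. Approximating $\alpha$ within $K^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman, 2007), and the claim follows. ∎
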